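# Sharp Conditions for Selecting Proxy Variables of Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables can remove the bias caused by unmeasured confounders, provided one knows which variables are valid proxies. For a linear model with several treatments and $q$ confounders, Xie et al. (2024) gave two sufficient conditions for selecting proxies from the covariance matrix. Both take $q$ as known and need a variable beyond the $2q$ proxies used for estimation. We replace them with necessary and sufficient conditions. First, a family of valid proxy pairs guarantees identification exactly when two of its members differ in both components, with one exception for $q=1$. Matching two estimates then recovers $q$, the effect and every valid pair. For $q\ge2$ this can succeed with no additional variable, and in models that have no rank constraint. Second, we characterize all patterns of independence, given the confounders and the treatment, that make proxies identifiable. Under such a pattern, the effect and all valid pairs are identified together or not at all. Finally, we determine exactly which patterns can be handled by rank constraints.

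## 1. Introduction

Unmeasured confounding is a central obstacle to learning causal effects from observational data. Proximal causal learning addresses it with two sets of variables that carry information about the confounders, a negative control exposure (NCE) and a negative control outcome (NCO) (Kuroki & Pearl, 2014; Miao et al., 2018). Their validity is defined by independences given the unobserved confounders, so it cannot be checked directly.

Several methods tolerate invalid candidates. Rakshit et al. (2025) characterize identification when a valid NCO is known and the number of invalid NCEs is bounded; their estimators rely on a valid majority. In nonparametric models, Yu et al. (2025) assume a lower bound on the number of valid NCEs, and Jung (2026) uses a plurality rule. Other criteria identify linear models with latent factors when the graph is given (Stanghellini & Wermuth, 2005; Leung et al., 2016; Barber et al., 2022).

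The closest work selects proxies with the graph unknown. Kummerfeld et al. (2024) do so for one confounder by testing tetrads. Xie et al. (2024, Theorem 1) allow $q$ confounders. They show that rank constraints identify an NCE and an NCO under either of two conditions:

- **(I)** There are $q$ NCEs, $q$ NCOs, and one more variable that, given the confounders, is independent of these, of the treatment and of the outcome.
- **(II)** There are $q+1$ NCEs and $q+1$ NCOs.

They dispense with the additional variables by assuming non-Gaussian noise. We ask what second-order statistics alone can achieve. Our contributions are as follows.

1. We characterize the families of valid pairs that guarantee identification (Theorem 1). The condition is strictly weaker than "(I) or (II)". The conclusion is stronger, since $q$ and all valid pairs are recovered.
2. We give a consistent selection algorithm that only compares estimates (Theorem 2).
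3. We give a necessary and sufficient condition for arbitrary *independence patterns*, a class of assumptions that includes (I) and (II) (Theorem 3).
4. We give the corresponding condition for methods based on rank constraints, and show that such methods are strictly weaker for every $q\ge2$ (Theorem 4 and Example 2).

Comparing two estimates of one effect is the classical idea of overidentification (Sargan, 1958; Pearl, 2004). In general, agreement does not prove validity: invalid instruments, for example, can agree (Silva & Shimizu, 2017). We show that in this model it does. We also borrow the sweep operator (Goodnight, 1979), the completion matrix and circuit polynomials of low-rank matrix completion (Singer & Cucuringu, 2010; Király et al., 2015), and the device of differentiating a constraint at a generic configuration (Connelly, 2005).

## 2. Preliminaries

### 2.1 Notations

We write $M_{A,B}$ for the submatrix with rows $A$ and columns $B$, $F_A$ for the rows $A$ of a matrix $F$, and $e_v$ for a unit vector. An unordered pair of distinct variables is written $uv$. For disjoint sets, $A\times B=\{uv:u\in A,\ v\in B\}$. "Almost every" refers to Lebesgue measure, and "generic" means outside the zero set of a nonzero polynomial.

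### 2.2 Proximal Causal Learning

Let $\mathbf X=(X_1,\dots,X_p)$ be the treatments, $Y$ the outcome, and $\mathbf U$ a vector of $q\ge1$ unmeasured confounders. Fix a treatment $T=X_k$.

**Definition 1 (Candidate and valid pair).** A *candidate of size $r$* is an ordered pair $\pi=(Z,W)$ of disjoint $r$-element subsets of $\mathbf X\setminus\{T\}$. It is *valid*, with NCE $Z$ and NCO $W$, if $r=q$ and

1. $Z$ and $Y$ have zero partial covariance given $(\mathbf U,T)$;
2. $W$ and $(T,Z)$ have zero partial covariance given $\mathbf U$.

These are the usual proximal criteria in second-order form. They are conditional independences for Gaussian data, and d-separations under faithfulness. The estimator of Xie et al. (2024, Proposition 2) is

$$\rho(\pi)=\frac{\det\Sigma_{(T,Z),(Y,W)}}{\det\Sigma_{(T,Z),(T,W)}},\tag{1}$$

where $\Sigma$ is the covariance matrix of $(\mathbf X,Y)$.

### 2.3 Model Definition

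We use the linear acyclic model of Xie et al. (2024):

$$\mathbf X=\mathbf B\mathbf X+\mathbf C\mathbf U+\varepsilon_{\mathbf X},\qquad Y=\boldsymbol\beta^\top\mathbf X+\boldsymbol\delta^\top\mathbf U+\varepsilon_Y .$$

The noise terms have positive variances and are independent of each other and of $\mathbf U$. We normalize $\operatorname{Cov}(\mathbf U)=I$ and put $d=p+1$. Then

$$\Sigma=\Sigma^0+LL^\top,$$

where $\Sigma^0$ is the covariance of $(\mathbf X,Y)$ given $\mathbf U$, and $L\in\mathbb R^{d\times q}$ contains the total effects of $\mathbf U$. Any positive definite $\Sigma^0$ can occur. For fixed $(\mathbf B,\boldsymbol\beta)$, the map $(\mathbf C,\boldsymbol\delta)\mapsto L$ is a linear bijection.

**Goal.** We seek the valid pairs and the *effect* $\theta=\Sigma^0_{TY}/\Sigma^0_{TT}$. This is the total causal effect of $T$ on $Y$ when $\mathbf U$ satisfies the back-door criterion, which is the premise of estimator (1). Appendix A treats observed confounders.

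**Definition 2 (Identification).** A *rule* is a Borel function of $\Sigma$. It returns NA, a number claimed to be $\theta$, or a nonempty list of pairs claimed to be valid. For a given $q$, it is *sound* if it makes no false claim for every $\Sigma^0$ and almost every $L$. An assumption on $\Sigma^0$ *identifies* a target if some sound rule returns that target for every $\Sigma^0$ satisfying the assumption and almost every $L$.

**Remark 1.** Xie et al. assume rank-faithfulness: every rank constraint on $\Sigma$ holds for all parameters of the graph. Definition 2 instead excludes a null set of confounder coefficients and leaves the other coefficients unrestricted. Theorem 4 also covers their hypothesis. For Gaussian data, our impossibility results apply to the whole observed distribution.

## 3. The Proxy Variables Estimator in Swept Form

In this section we change coordinates so that both proximal criteria become zeros of one matrix. All proofs are in Appendix B.

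The *sweep* of $\Sigma$ on $T$ is the symmetric matrix $M$ given, for $u,v\ne T$, by

$$M_{TT}=-\frac1{\Sigma_{TT}},\qquad M_{Tv}=\frac{\Sigma_{Tv}}{\Sigma_{TT}},\qquad M_{uv}=\Sigma_{uv}-\frac{\Sigma_{uT}\Sigma_{Tv}}{\Sigma_{TT}} .$$

It determines $\Sigma$. Let $M^0$ be the sweep of $\Sigma^0$. Then $\theta=M^0_{TY}$, and a candidate of size $q$ is valid exactly when $M^0$ vanishes on

$$P(\pi)=\big[(\{T\}\cup Z)\times(\{Y\}\cup W)\big]\setminus\{TY\}.$$

Subtracting multiples of row $T$ from the other rows in (1) gives

$$\rho(\pi)=M_{TY}-M_{T,W}M_{Z,W}^{-1}M_{Z,Y}.\tag{2}$$

**Proposition 1.** *For fixed $\Sigma^0$, there is a diffeomorphism $L\mapsto F$ from $\mathbb R^{d\times q}$ onto $\{F\in\mathbb R^{d\times q}:\Sigma^0_{TT}\|F_T\|^2<1\}$ such that $M=M^0+FF^\top$.*

**Proposition 2.** *For every $\Sigma^0$ and almost every $L$, $\rho(\pi)$ is defined for all candidates of size at most $q$, and $\rho(\pi)=\theta$ for such a candidate if and only if it is valid.*

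The "if" part is due to Xie et al. The converse shows that knowing $\theta$ reveals every valid pair.

## 4. Identifiability with Two Proxy Pairs

### 4.1 Identification of Proxy Variables by Matching Estimates

***A Motivating Example.*** Let $p=2q+1$, and split the treatments other than $T$ into sets $Z$ and $W$ of size $q$. Put a complete DAG on $Z$, a complete DAG on $W$, and the edge $T\to Y$. Let $\mathbf U$ affect every variable. There are too few variables for (I) or (II). However, $(Z,W)$ and $(W,Z)$ are both valid, so $\rho(Z,W)=\rho(W,Z)$.

For $q=1$, this equality reads $M_{TW}M_{ZY}=M_{TZ}M_{WY}$. It survives the addition of an edge $Z\to W$, so it cannot certify validity. We will see that for $q\ge2$ it certifies both proximal criteria.

**Definition 3 (Separated candidates).** Candidates $(Z,W)$ and $(Z',W')$ of the same size $r$ are *separated* if $Z\neq Z'$ and $W\ne W'$. When $r=1$ we also require $(Z',W')\ne(W,Z)$.

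**Assumption 1.** There exist two separated valid pairs.

**Lemma 1.** *For every $\Sigma^0$ and almost every $L$, the following holds.*

> $\mathcal R1$. *Let $\pi,\pi'$ be separated candidates of size $r\le q$. Then $\rho(\pi)=\rho(\pi')$ if and only if $r=q$ and both are valid.*

**Example 1.** Under (II), take two different $q$-subsets of the NCEs and two of the NCOs. Under (I), substitute the additional variable once for an NCE and once for an NCO. In both cases we obtain two separated valid pairs. For $q\ge2$, the motivating example satisfies Assumption 1 but neither (I) nor (II). It has $2q+1$ treatments, the smallest number for which a valid pair can exist.

**Theorem 1 (Identifiability from a family of valid pairs).**

1. *Under Assumption 1, the following holds for every $\Sigma^0$ and almost every $L$. The number $q$ is the smallest size at which two separated candidates have equal values of $\rho$. That common value is $\theta$. The valid pairs are exactly the candidates of size $q$ with this value.*
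2. *Let $\mathcal P$ be a nonempty family of candidates of size $q$, no two of them separated. There is a DAG $\mathcal G$ on the same variables, in which every member of $\mathcal P$ is valid and $\theta$ is the total effect, with the following property. Any rule that makes no false claim for almost all parameters of every DAG returns NA for almost all parameters of $\mathcal G$. This holds even if $q$ is known.*

*Thus validity of a nonempty family $\mathcal P$ identifies a valid pair, or the effect, if and only if $\mathcal P$ contains two separated candidates.*

### 4.2 Algorithm

Let $\hat\rho$ be (1) computed from the sample covariance of $n$ observations, and let $\tau_n>0$ be a tolerance.

---

**Proxy-Match algorithm**

1. For $r=1,2,\dots,\lfloor(p-1)/2\rfloor$ in turn, compute $\hat\rho$ for all candidates of size $r$. If $q$ is known, use only $r=q$.
2. Stop at the first $r$ for which some separated $\pi,\pi'$ satisfy $|\hat\rho(\pi)-\hat\rho(\pi')|\le\tau_n$. Take the first such $\pi,\pi'$ in a fixed order.
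3. Return $\hat q=r$, $\hat\theta=\hat\rho(\pi)$, and all candidates of size $r$ whose estimates lie within $\tau_n$ of $\hat\theta$. If no match is found, return NA.

---

**Theorem 2 (Correctness).** *Suppose the observations are i.i.d. with finite fourth moments, $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. For every $\Sigma^0$ and almost every $L$:*

1. *Under Assumption 1, the algorithm returns $q$ and exactly the valid pairs with probability tending to one, and $\sqrt n(\hat\theta-\theta)$ has a centered normal limit.*
2. *If Assumption 1 fails and $q$ is known, it returns NA with probability tending to one.*

For fixed $q$, reaching size $q$ requires $O(p^{2q})$ evaluations of (1). An exhaustive search under (II) performs of order $p^{2q+2}$ rank tests.

## 5. Identifiability with General Independence Patterns

Variables that are not proxies may still help to certify proxies. To describe this, we consider a wider class of assumptions.

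### 5.1 Identification of Proxy Variables with Second-Order Statistics

**Definition 4 (Independence pattern).** A *pattern* is a set $E$ of pairs of observed variables, called edges. It *holds* if $M^0_{uv}=0$ for all $uv\in E$.

An edge $Tv$ says that $v$ is uncorrelated with $T$ given $\mathbf U$. Any other edge $uv$ says that $u$ and $v$ have zero partial covariance given $(\mathbf U,T)$. Once the variables involved are named, (I), (II) and Assumption 1 are all patterns. The rules below are not told which pattern holds.

Let $J_{uv}(F)\in\mathbb R^{dq}$ be the gradient of $F\mapsto F_uF_v^\top$. It has $F_v$ in block $u$, $F_u$ in block $v$, and zeros elsewhere. Let $J_E$ be the matrix with rows $J_e$, $e\in E$.

**Definition 5 (Circuit and bridge).** A pattern $\mathcal C$ is a *circuit* if the rows of $J_{\mathcal C}$ are minimally linearly dependent for generic $F$. An edge $e\in E$ is a *bridge of $E$* if no circuit contained in $E$ includes it. Equivalently, deleting $e$ lowers the generic rank of $J_E$.

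Each circuit has a *circuit polynomial* $f_{\mathcal C}$ in variables $x_{uv}$, $uv\in\mathcal C$. It generates all polynomial relations among the quantities $F_uF_v^\top$, $uv\in\mathcal C$ (Appendix B.7).

**Lemma 2.** *For every $\Sigma^0$ and almost every $L$, $f_{\mathcal C}(M)=0$ if and only if the pattern $\mathcal C$ holds. Hence the following rule is sound.*

> $\mathcal R2$. *List a candidate $\pi$ of size $q$ if each edge of $P(\pi)$ belongs to a circuit $\mathcal C$ with $f_{\mathcal C}(M)=0$.*

**Theorem 3 (Identifiability from a pattern).** *Let $E$ contain $P(\pi)$ for a candidate $\pi$ of size $q$. The following are equivalent:*

- *(a) no edge of $P(\pi)$ is a bridge of $E$;*
- *(b) $E$ identifies a valid pair;*
- *(c) $E$ identifies $\theta$;*
- *(d) $E$ identifies all valid pairs.*

*If they fail, every sound rule returns NA for almost every model in which $E$ holds.*

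In particular, (a) does not depend on the choice of $\pi$. It can be checked, with probability one, by $O(q^2)$ rank computations at a random $F$.

### 5.2 Identification of Proxy Variables with Rank Constraints

A *rank rule* is a rule that depends only on the ranks of the submatrices of $\Sigma$. A *biclique* is a pattern $A\times B$ with $|A|=|B|=q+1$.

**Theorem 4 (Identifiability with rank constraints).** *Let $\pi$ have size $q$, with $P(\pi)\subseteq E$. Some sound rank rule lists $\pi$, for every $\Sigma^0$ satisfying $E$ and almost every $L$, if and only if every edge of $P(\pi)$ lies in a biclique contained in $E$. In that case the following rule does so.*

> $\mathcal R3$. *List $\pi$ if each edge of $P(\pi)$ lies in a biclique $A\times B$ with $\det M_{A,B}=0$.*

*This rule also succeeds, and makes no false claim, at every rank-faithful parameter value.*

Under (I), with additional variable $Q$, the bicliques $(\{T\}\cup Z)\times(W\cup\{Q\})$ and $(Z\cup\{Q\})\times(W\cup\{Y\})$ cover $P(\pi)$. Under (II), replace $Q$ by the spare NCO in the first and by the spare NCE in the second. Theorem 4 therefore contains Theorem 1 of Xie et al. under its own faithfulness hypothesis.

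**Example 2 (Rank constraints are strictly weaker).** The pattern of the motivating example is the complete tripartite graph with parts $\{T,Y\}$, $Z$ and $W$. A biclique in it would use all $2q+2$ vertices, and each side would be a union of parts. For $q\ge2$, no such union has size $q+1$. By Appendix B.9, every submatrix of a generic $\Sigma$ then has full rank, as it does for a complete DAG. No sound rank rule lists any pair, whereas $\mathcal R1$ succeeds.

**Example 3 (Mediators can certify proxies).** Let $q=1$ and $T=X_5$, with paths $T\to X_1\to Y$ and $T\to X_2\to Y$. Let $X_3$ and $X_4$ be adjacent only to $\mathbf U$. For generic coefficients the only valid pairs are $(X_3,X_4)$ and $(X_4,X_3)$, so (I), (II) and Assumption 1 all fail. Still, the bicliques $\{T,Y\}\times\{X_3,X_4\}$ and $\{X_1,X_3\}\times\{X_2,X_4\}$ hold. They identify both pairs.

## 6. Conclusion

We have given necessary and sufficient conditions on a family of valid pairs, and on an independence pattern, for proxies to be selected from second-order statistics. Two separated valid pairs reveal the number of confounders, the effect and all other valid pairs. With two or more confounders, this can happen without an additional variable and without any rank constraint.

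## References

- Barber, R. F., Drton, M., Sturma, N., and Weihs, L. Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50, 2022.
- Connelly, R. Generic global rigidity. *Discrete & Computational Geometry*, 33, 2005.
- Goodnight, J. H. A tutorial on the SWEEP operator. *The American Statistician*, 33, 1979.
- Jung, Y. Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051, 2026.
- Király, F. J., Theran, L., and Tomioka, R. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16, 2015.
- Kummerfeld, E., Lim, J., and Shi, X. Data-driven automated negative control estimation (DANCE). *JMLR*, 25, 2024.
- Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.
- Leung, D., Drton, M., and Hara, H. Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics*, 10, 2016.
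- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.
- Pearl, J. Robustness of causal claims. *UAI*, 2004.
- Rakshit, P., Shi, X., and Tchetgen Tchetgen, E. Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623, 2025.
- Sargan, J. D. The estimation of economic relationships using instrumental variables. *Econometrica*, 26, 1958.
- Silva, R. and Shimizu, S. Learning instrumental variables with structural and non-Gaussianity assumptions. *JMLR*, 18, 2017.
- Singer, A. and Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.
- Stanghellini, E. and Wermuth, N. On the identification of path analysis models with one hidden variable. *Biometrika*, 92, 2005.
- Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R., and Geng, Z. Automating the selection of proxy variables of unmeasured confounders. *ICML*, 2024. arXiv:2405.16130.
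- Yu, M., Shi, X., and Tchetgen Tchetgen, E. Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152, 2025.

## Appendix A. Discussion and Further Work

**Observed confounders.** If another treatment is a common cause of $T$ and $Y$, a pair can satisfy Definition 1 while $\theta$ differs from the total effect. Covariances cannot always detect this. In a triangle on $T,X_j,Y$, reversing $X_j\to T$ leaves the set of possible $\Sigma^0$ unchanged.

Given an adjustment set, one can first partial it out. Proposition 1, applied to a covariate in place of $T$, shows that the partial covariance matrix has the same form as before. Its loading matrix is the image of $L$ under a submersion, so null sets pull back to null sets. All positive results therefore hold after adjustment.

**Scope.** Theorems 3 and 4 characterize patterns, not individual DAGs. A particular DAG may have independences given other conditioning sets, and these may provide further identification. The converses range over all $\Sigma^0$ satisfying a pattern. For some patterns, realizing a generic such matrix requires correlated noise or cancelling paths. The converse in Theorem 1 uses only generic DAG models.

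A criterion for each individual DAG remains open. We also do not give an efficient implementation of $\mathcal R2$ or an empirical evaluation, and Theorem 2 is pointwise in the parameters.

## Appendix B. Proofs

After Proposition 1, "almost every $L$" and "almost every $F$" are interchangeable. A rational function of $F$ either vanishes identically or is nonzero almost everywhere, and each rule tests finitely many such functions. It therefore suffices to decide, for fixed $M^0$, which of them vanish identically.

### B.1 Proof of Proposition 1

Put $s=\Sigma^0_{TT}$, $\ell=L_T$ and $t=s+\|\ell\|^2=\Sigma_{TT}$. Define

$$G_T=\ell/s,\qquad G_v=L_v-M^0_{Tv}\,\ell\quad(v\neq T),\qquad \Phi=I-\ell^\top\ell/t=(I+sG_T^\top G_T)^{-1}.$$

Then $\Sigma_{vT}=tM^0_{Tv}+G_v\ell^\top$. Substitution in the definition of the sweep gives, for $u,v\ne T$,

$$M_{uv}-M^0_{uv}=G_u\Phi G_v^\top,\qquad M_{Tv}-M^0_{Tv}=\frac{G_v\ell^\top}{t},\qquad M_{TT}-M^0_{TT}=\frac{\|\ell\|^2}{st}.$$

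Since $\Phi G_T^\top=\ell^\top/t$, we obtain $M-M^0=G\Phi G^\top$. Set $F=G\Phi^{1/2}$. Then

$$I-sF_T^\top F_T=I-\Phi^{1/2}(\Phi^{-1}-I)\Phi^{1/2}=\Phi,$$

so $s\|F_T\|^2<1$. On this domain, $G=F(I-sF_T^\top F_T)^{-1/2}$ is a smooth inverse of $G\mapsto F$. Finally, $L\mapsto G$ is a linear bijection. ∎

### B.2 Proof of Proposition 2

Let $\pi$ have size $r\le q$. The polynomial $\det M_{Z,W}$ has nonzero leading part $\det(F_ZF_W^\top)$, so $\rho(\pi)$ is defined generically. If $\pi$ is valid, then $F_Z$ and $F_W$ are square, and (2) gives

$$\rho(\pi)=\theta+F_TF_Y^\top-F_TF_W^\top(F_ZF_W^\top)^{-1}F_ZF_Y^\top=\theta .$$

For any candidate of size $r\le q$, put $\alpha^\top=M_{T,W}M_{Z,W}^{-1}$, $\eta=M_{Z,W}^{-1}M_{Z,Y}$, and

$$a=e_T-\sum_{z\in Z}\alpha_ze_z,\qquad b=e_Y-\sum_{w\in W}\eta_we_w .$$

Thus $a^\top M_{\cdot,W}=0$ and $M_{Z,\cdot}\,b=0$. Differentiating (2) gives $d\rho=a^\top(dM)\,b$, so

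$$\nabla_F\,\rho(\pi)=a\,(b^\top F)+b\,(a^\top F).\tag{3}$$

Row $T$ of (3) is $b^\top F$, and row $Y$ is $a^\top F$.

**Claim.** *If $a^\top F=b^\top F=0$ for generic $F$, then $r=q$ and $\pi$ is valid.*

The nonzero vector $a$ has at most $r+1$ nonzero entries, while any $q$ rows of a generic $F$ are independent. Hence $r=q$ and $\alpha^\top=F_TF_Z^{-1}$. From $a^\top M_{\cdot,W}=0$ and $a^\top F=0$ we get

$$M^0_{T,W}=F_TF_Z^{-1}M^0_{Z,W}$$

for generic $F$. Varying $F_T$ shows that $M^0_{Z,W}=0$ and $M^0_{T,W}=0$. Likewise $M^0_{Z,\cdot}\,b=0$, so $M^0_{Z,Y}=M^0_{Z,W}\eta=0$. This proves the claim.

If $\rho(\pi)\equiv\theta$, then (3) vanishes and the claim applies. ∎

### B.3 Proof of Lemma 1

Valid pairs agree by Proposition 2. For the converse, let $a,b$ and $a',b'$ be the vectors of B.2 for $\pi$ and $\pi'$.

*Step 1: $a-a'$ and $b-b'$ are linearly independent for generic $F$.*

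It suffices to find one such $F$. Take $F=\lambda(H,0)$, with $H\in\mathbb R^{d\times r}$ generic, and let $\lambda\to\infty$. The four vectors are unchanged by rescaling $M$, and $M/\lambda^2\to HH^\top$. Since independence is an open condition, we may assume $M=HH^\top$. Then

$$\alpha^\top=H_TH_Z^{-1},\qquad \eta^\top=H_YH_W^{-1},$$

and similarly for $\pi'$.

We show that $a-a'$ has support exactly $Z\cup Z'$. Each of its entries on this set is a linear form in $H_T$. If $z$ belongs to only one of $Z,Z'$, the form is given by a column of an invertible matrix and is nonzero. If $z\in Z\cap Z'$, the form vanishes only if column $z$ of $H_Z^{-1}$ equals column $z$ of $H_{Z'}^{-1}$. That nonzero column would be annihilated by all rows of $H$ in $(Z\cup Z')\setminus\{z\}$. There are at least $r$ such rows because $Z\ne Z'$, which contradicts genericity. In the same way, $b-b'$ has support $W\cup W'$.

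If the two vectors were dependent, their supports would coincide. Since $Z\cap W=Z'\cap W'=\emptyset$, this forces $(Z',W')=(W,Z)$. Separation then gives $r\ge2$. In this case

$$a-a'=RH_T^\top,\qquad b-b'=-RH_Y^\top,$$

where $R$ has block $-H_Z^{-\top}$ on the rows $Z$, block $H_W^{-\top}$ on the rows $W$, and zeros elsewhere. The matrix $R$ is injective, and $H_T,H_Y$ are independent because $r\ge2$. So the two vectors are independent in this case too.

*Step 2.* Suppose $\rho(\pi)\equiv\rho(\pi')$. Their gradients (3) agree. Rows $T$ and $Y$ give $b^\top F=b'^\top F$ and $a^\top F=a'^\top F$. The equality of gradients becomes

$$(a-a')(b^\top F)+(b-b')(a^\top F)=0 .$$

By Step 1, $a^\top F=b^\top F=0$, and hence $a'^\top F=b'^\top F=0$. The claim in B.2 applies to both candidates. ∎

### B.4 A Non-Identifiability Lemma

Let $\Theta_E$ be the set of parameters $(M^0,F)$ of models in which $E$ holds. It is a nonempty open subset of the linear space defined by $M^0_e=0$ for $e\in E$. "Almost every model in which $E$ holds" refers to this space. By Fubini's theorem, a sound rule makes no false claim almost everywhere on every $\Theta_E$.

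**Lemma 3.** *Let $E'\subseteq E$, and let every edge of $E\setminus E'$ be a bridge of $E$. Suppose $J_{TY}$ lies outside the row space of $J_{E'}$ for generic $F$. Then a rule that makes no false claim almost everywhere on $\Theta_{E'}$ returns NA almost everywhere on $\Theta_E$.*

*Proof.* A returned list can be replaced by $\rho$ of its first member. By Proposition 2, we may therefore assume that the rule returns numbers.

Let $\varphi(M^0,F)=M^0+FF^\top$. On $\Theta_E$ the entries of $M^0$ outside $E$ are free, so the differential of $\varphi$ has rank

$$\tbinom{d+1}{2}-|E|+\operatorname{rk}J_E(F).$$

The same formula holds for $E'$. The bridge assumption gives $\operatorname{rk}J_E=\operatorname{rk}J_{E'}+|E\setminus E'|$ for generic $F$. Thus the restrictions of $\varphi$ to $\Theta_E$ and $\Theta_{E'}$ have the same maximal rank $m$, attained whenever $F$ is generic.

Fix $\xi\in\Theta_E\subseteq\Theta_{E'}$ with $F$ generic. Choose $\dot F$ with $J_{E'}\dot F=0$ and $J_{TY}\dot F\neq0$, and put $\dot M^0=-(\dot FF^\top+F\dot F^\top)$. The direction $(\dot M^0,\dot F)$ is tangent to $\Theta_{E'}$, lies in the kernel of $d\varphi$, and changes $\theta$.

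By the constant rank theorem, a neighborhood of $\xi$ in $\Theta_{E'}$ has box coordinates $(x,y)$, with $x\in\mathbb R^m$, in which $\varphi$ depends only on $x$. By the preceding paragraph we may take $y_1=\theta$. Let $D$ be the set of $x$ at which the rule returns a number. For each $x\in D$, that number is wrong for almost every $y$. Hence $D$ is null.

The restriction of $\varphi$ to $\Theta_E$ also has rank $m$ near $\xi$, so $x$ is a submersion there. Therefore $\{x\in D\}$ is null in $\Theta_E$ near $\xi$. Countably many such neighborhoods cover almost all of $\Theta_E$. ∎

### B.5 Proof of Theorem 1

Part 1 follows from Lemma 1 and Proposition 2.

For part 2, we first classify $\mathcal P$. Suppose any two members share a component. If $(Z,W)$ and $(Z,W')$ are distinct members, every member has first component $Z$, since its second cannot equal both $W$ and $W'$. If there are no such members, all members share their second component.

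Suppose instead that two members share no component. They are not separated, so $q=1$ and they are $(z,w)$ and $(w,z)$. A third member would share a component with each and so be $(z,z)$ or $(w,w)$, which is impossible. This leaves three cases.

In the first two cases, partition $\mathbf X\setminus\{T\}$ into sets $A$ and $B$ as specified below. Let $\mathcal G$ consist of a complete DAG on $\{T\}\cup A$ with $T$ first, a complete DAG on $B\cup\{Y\}$ with $Y$ last, and the edge $T\to Y$. Put

$$E=\big[(\{T\}\cup A)\times(B\cup\{Y\})\big]\setminus\{TY\}.$$

*Case 1: all members have the same $W$.* Take $B=W$. Obtain $\mathcal G'$ by adding all edges $T\to w$, and let $E'=E\setminus(\{T\}\times W)$. In the column block of $T$, the $q$ removed rows of $J_E$ are the independent vectors $F_w$, and all other rows vanish. The removed edges are therefore bridges. In that block $J_{TY}$ is nonzero and $J_{E'}$ is zero, so $J_{TY}$ is outside the row space of $J_{E'}$.

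*Case 2: all members have the same $Z$.* Take $A=Z$. Obtain $\mathcal G'$ by adding all edges $z\to Y$, and let $E'=E\setminus(Z\times\{Y\})$. The same argument applies to the column block of $Y$.

*Case 3: $q=1$ and $\mathcal P=\{(z,w),(w,z)\}$.* Let $S$ contain all observed variables except $z,w$. Let $\mathcal G$ be complete on $S$, with $T$ first and $Y$ last, and let $z,w$ be adjacent only to $\mathbf U$. Obtain $\mathcal G'$ by adding $z\to w$. Put $E'=\{z,w\}\times S$ and $E=E'\cup\{zw\}$. Take $\dot F_v=F_v$ on $\{z,w\}$ and $\dot F_v=-F_v$ on $S$. Then

$$J_{E'}\dot F=0,\qquad J_{zw}\dot F=2F_zF_w,\qquad J_{TY}\dot F=-2F_TF_Y .$$

So $zw$ is a bridge, and $J_{TY}$ is outside the row space of $J_{E'}$.

In each case every member of $\mathcal P$ is valid in $\mathcal G$. Since $T$ has no observed parent, $\theta$ is the total effect. Regressing each variable on its predecessors and $\mathbf U$ identifies the parameter spaces of $\mathcal G$ and $\mathcal G'$ diffeomorphically with $\Theta_E$ and $\Theta_{E'}$. Lemma 3 completes the proof. ∎

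### B.6 Proof of Theorem 2

There are finitely many candidates of size at most $q$, and each $\rho(\pi)$ is smooth at $\Sigma$. The central limit theorem gives $\hat\rho(\pi)-\rho(\pi)=O_P(n^{-1/2})$. With probability tending to one, two of these estimates are therefore within $\tau_n$ exactly when their population values are equal.

Lemma 1 and Proposition 2 now give both selection statements. Under Assumption 1, the selected $\pi$ is a fixed valid pair on this event. The delta method gives the normal limit. ∎

### B.7 Proof of Lemma 2

By the Jacobian criterion, real polynomials are algebraically independent exactly when their gradients are generically linearly independent. Thus the polynomials $F_uF_v^\top$, $uv\in\mathcal C$, are minimally algebraically dependent. The kernel of the substitution $x_{uv}\mapsto F_uF_v^\top$ is then a prime ideal of height one. It has a single generator $f=f_{\mathcal C}$, which involves every variable by minimality.

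Give $x_{uv}$ the degree $e_u+e_v\in\mathbb Z^d$, and give the entries of $F_u$ the degree $e_u$. The substitution preserves degrees. Its kernel is therefore graded, and the generator $f$ is homogeneous for this grading.

Let $\mu=(M^0_e)_{e\in\mathcal C}$. If $\mu=0$, then $f(M)=0$. Conversely, suppose $f(M^0+FF^\top)\equiv0$. Then $f(x+\mu)$ lies in the kernel and is a multiple of $f(x)$. The two polynomials have the same leading form, so they are equal.

It follows that $\lambda\mapsto f(x+\lambda\mu)$ is a periodic polynomial, and hence constant. Differentiating gives

$$\sum_{e\in\mathcal C}\mu_e\,\frac{\partial f}{\partial x_e}=0 .$$

These partial derivatives are nonzero and homogeneous of pairwise different degrees in $\mathbb Z^d$. They are therefore linearly independent, and $\mu=0$. ∎

### B.8 Proof of Theorem 3

Under (a), each edge of $P(\pi)$ lies in a circuit contained in $E$. By Lemma 2, $\mathcal R2$ lists $\pi$, which gives (b). Applying $\rho$ to a listed pair shows that (b) implies (c). Listing the candidates of size $q$ with $\rho=\theta$ shows that (c) implies (d), by Proposition 2. Since $\pi$ is valid, (d) implies (b).

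Now suppose that some $e\in P(\pi)$ is a bridge of $E$, and put $E'=E\setminus\{e\}$. For generic $F$, the $q+1$ rows indexed by $\{T\}\cup Z$ satisfy a relation $\sum_u a_uF_u=0$ with every $a_u\ne0$. Likewise $\sum_v b_vF_v=0$ on $\{Y\}\cup W$, with every $b_v\ne0$. Inspecting each column block gives

$$\sum_{u\in\{T\}\cup Z}\ \sum_{v\in\{Y\}\cup W}a_ub_v\,J_{uv}=0 .$$

Apart from $J_e$ and $J_{TY}$, every row in this sum belongs to $J_{E'}$. If $J_{TY}$ were in the row space of $J_{E'}$, then $J_e$ would be too, contrary to $e$ being a bridge. By Lemma 3, every sound rule returns NA almost everywhere on $\Theta_E$. Hence (b), (c) and (d) all fail. ∎

### B.9 Proof of Theorem 4

We use two facts.

*Fact 1: the minors of $M$ are those of $\Sigma$, up to relabeling and nonzero factors.* Here we include the empty minor. If $y=\Sigma x$, then $(-x_T,y_{-T})=M(y_T,x_{-T})$. So exchanging two columns and changing one sign turns the row space of $[I\mid\Sigma]$ into that of $[I\mid M]$. The maximal minors of these two matrices are, up to sign, the minors of $\Sigma$ and of $M$. In particular, $\mathcal R3$ is a rank rule.

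*Fact 2: if $|A|=|B|=m$ and $\operatorname{rk}N_{A,B}\ge m-q$, then $N_{A,B}+F_AF_B^\top$ is invertible for some $F\in\mathbb R^{d\times q}$.* The sets $A$ and $B$ may overlap. If the current matrix is singular, choose $g\in\mathbb R^d$ with $g_A$ outside its column space and $g_B$ outside its row space. This excludes only two proper subspaces of $\mathbb R^d$. Adding $g_Ag_B^\top$ raises the rank by one, and at most $q$ steps are needed.

**Sufficiency.** If a biclique $A\times B$ holds, then $M_{A,B}=F_AF_B^\top$ is singular. So $\mathcal R3$ lists $\pi$.

Conversely, suppose $\det M_{A,B}=0$ for a biclique. For almost every $L$, this implies that the determinant vanishes for all $F$ with $M^0$ fixed. By Fact 1, rank-faithfulness implies the same. Fact 2 then forces $M^0_{A,B}=0$. Thus $\mathcal R3$ makes no false claim under either hypothesis.

**Necessity.** We show that a minor $\det M_{A,B}$ of size $m$ vanishes identically on $\Theta_E$ if and only if

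$$A'\times B'\subseteq E\quad\text{for some disjoint }A'\subseteq A,\ B'\subseteq B\text{ with }|A'|+|B'|\ge m+q+1.\tag{4}$$

If (4) holds, then $\operatorname{rk}M_{A,B}\le q+(m-|A'|)+(m-|B'|)<m$.

Suppose (4) fails. Call a position $(u,v)$, with $u\in A$ and $v\in B$, *free* if $u=v$ or $uv\notin E$. Any set of rows and columns covering the free positions has size at least $m-q$. By König's theorem, the minimum size of such a cover equals the maximum size of a matching. So there is an injection $\sigma:A_1\to B$, with $A_1\subseteq A$ and $|A_1|\ge m-q$, such that every $(u,\sigma(u))$ is free.

The arrows $u\to\sigma(u)$ form disjoint paths and cycles. Replace each cycle by fixed points, which are free positions. Let $N$ be the symmetric matrix with ones at $(u,\sigma(u))$ and $(\sigma(u),u)$, and zeros elsewhere. Then $N$ vanishes on $E$.

The matrix $N_{A_1,\sigma(A_1)}$ is block diagonal over the paths and fixed points. A path $u_0,\dots,u_j$ contributes the block with rows $u_0,\dots,u_{j-1}$ and columns $u_1,\dots,u_j$, which is triangular with unit diagonal. Hence $\operatorname{rk}N_{A,B}\ge m-q$. By Fact 2, the minor is a nonzero polynomial on the linear space in which $\Theta_E$ is open. This proves the characterization (4).

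In (4), both $A'$ and $B'$ have at least $q+1$ elements, so each edge of $A'\times B'$ lies in a biclique contained in $E$. Suppose $e\in P(\pi)$ lies in no such biclique. Then the same minors vanish identically on $\Theta_E$ and on $\Theta_{E\setminus\{e\}}$. By Fact 1, a rank rule has one and the same output almost everywhere on both spaces. On the second space $\pi$ is invalid almost everywhere, so a sound rank rule does not list it. ∎
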